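# f-DISSIMILARITY OF SEVERAL QUANTUM STATES: SUFFICIENCY AND A DIMENSION-FREE REMAINDER TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When deciding among several hypotheses, it is useful to have one number that expresses how well the hypothetical laws are separated. This is so whether the laws are probability measures or quantum states. Three requirements on such a number are natural:

(i) no processing of the observation increases it;

(ii) a processing leaves it unchanged exactly when the processing is sufficient;

(iii) a small decrease forces the processing to be nearly sufficient, with a bound that does not depend on the system observed.

For probability measures, Györfi and Nemetz [12] established (i) and (ii) for a large class of functionals. We recall this class, enlarged so as to admit infinite values. Let $n\ge2$, $S_n=[0,\infty)^n$, $m(s)=s_1+\cdots+s_n$ and $\Delta=\{s\in S_n: m(s)=1\}$. The Euclidean norm is denoted by $|\cdot|$.

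DEFINITION 1. A *generator* is a lower semicontinuous, convex, positively homogeneous function $f:S_n\to(-\infty,\infty]$ such that $f(0)=0$ and $\Delta_f=\{u\in\Delta:f(u)<\infty\}$ is not empty. It is called *continuous* if it maps $\Delta$ continuously into $(-\infty,\infty]$, and *strictly convex* if it is strictly convex on $\Delta_f$. For finite measures $P_1,\dots,P_n$ with densities $p=(p_1,\dots,p_n)$ relative to a σ-finite measure $\mu$, the $f$-dissimilarity is

$$D_f(P_1,\dots,P_n)=\int f(p)\,d\mu .\tag{1}$$

Theorem 1 of [12] says that, for continuous $f$, restriction to a sub-σ-algebra does not increase (1). If $f$ is also strictly convex, a finite value is preserved only by a sufficient σ-algebra. For two measures, estimates of type (iii) go back to Csiszár [6].

Much is known for two quantum states. Petz's divergences [27] are monotone for operator convex functions. Under further conditions they detect sufficiency ([28], [14]), but strict convexity is not enough for this [17]. The measured and maximal divergences [23] exist for general convex functions and do not in general detect sufficiency [13]. The closest counterpart of the theorem of [12] is the theory of hockey stick divergences of Frenkel [7] and Hirche and Tomamichel [16], with the sufficiency theorems of Jenčová [18] and Hiai, Mosonyi and Tomamichel [15]. Sufficiency of maps that are merely positive is treated in [22] and [19].

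Remainder terms are known for the relative entropy [20] and for a quadratic divergence ([5], [9], [2]). They are also known, with constants depending on the states, for classes of operator convex functions ([4], [10]). For more than two states there are monotone quantities built from operator means, barycenters or fidelities ([8], [24], [25]). These correspond to special generators.

In this paper we extend the theorem of [12] to any number of normal states on any von Neumann algebra, and add a remainder term. For every generator we construct a jointly convex extension $Q_f$ of (1) which is additive on direct sums and satisfies (i) for all normal unital positive maps (Theorem 1). The main result is Theorem 2. It gives (ii) whenever $f$ is continuous and strictly convex and the value concerned is finite. It also shows that, for total mass 1, the decrease of $Q_f$ is at least

$$\delta_f\big(d/\sqrt{10}\big),$$

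where $\delta_f$ is the modulus of convexity of $f$ and $d$ is the error of Petz's recovery map. Apart from the factor $\sqrt{10}$, this cannot be improved even on a two-point sample space. A finer form of the bound is exactly the best one valid for classical experiments (Theorem 3).

We know of no earlier extension with these properties for general $f$ when $n\ge3$, nor of such a remainder term for general $f$ when $n=2$. The hockey stick construction is additive in $f$, and Theorem 5 shows that for $n\ge3$ no monotone extension is additive in $f$. Accordingly $Q_f$ is defined by a variational formula, and it is singled out by a minimality property (Theorem 4). We do not claim that it coincides with the divergences of [27] or [16], and Theorem 2 asserts nothing about those.

## 2. Noncommutative f-dissimilarity and finite schemes

We begin with the terminology.

DEFINITION 2. An *experiment* on a von Neumann algebra $M$ is an $n$-tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of normal positive functionals. We write $\varphi(1)=(\varphi_1(1),\dots,\varphi_n(1))$ and call $m(\varphi)=\sum_i\varphi_i(1)$ its *mass*.

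An *observation* is a normal unital positive linear map $T:N\to M$ between von Neumann algebras. It produces the experiment $\varphi T=(\varphi_i\circ T)_i$ on $N$. It is *sufficient* for $\varphi$ if $\varphi TR=\varphi$ for some observation $R:M\to N$.

An *instrument* on $M$ is a finite family of normal positive maps $T_j:N_j\to M$ with $\sum_jT_j(1)=1$. Equivalently, it is an observation defined on $\bigoplus_jN_j$.

Thus $n$ states form an experiment of mass $n$. Multiplied by prior probabilities, they form an experiment of mass 1.

The construction starts from one particular generator,

$$h(s)=|s|^2/m(s),\qquad h(0)=0,$$

which satisfies $0\le h\le m$. It has a well-known noncommutative version, which we now describe.

Let $\omega\neq0$ be a normal positive functional on $M$ with support $q$. Let $\xi$ be its cyclic vector for $qMq$, and $J_\omega$ the modular conjugation. For self-adjoint $a,b\in M$ put

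$$\langle a,b\rangle_\omega=(qaq\,\xi,\;J_\omega\, qbq\,\xi),\qquad \|a\|_\omega^2=\langle a,a\rangle_\omega .$$

For matrices this is $\operatorname{tr}\,\omega^{1/2}a\,\omega^{1/2}b$. We use the following standard consequences of Tomita's theorem and the commutant Radon–Nikodym theorem ([3], Sections 2.3 and 2.5).

* The form is real, symmetric and positive semidefinite. It is nonnegative on pairs of positive elements, and $\langle1,b\rangle_\omega=\omega(b)$.
* If $\chi$ is a functional with $0\le\chi\le\lambda\omega$, there is a unique self-adjoint $a\in qMq$ with $\chi=\langle a,\cdot\rangle_\omega$. It satisfies $0\le a\le\lambda q$.

From $\langle\|b\|-b,\|b\|+b\rangle_\omega\ge0$ we get

$$\|b\|_\omega^2\le\omega(1)\|b\|^2.\tag{2}$$

For an experiment $\varphi\ne0$, take $\omega=\sum_i\varphi_i$, write $\varphi_i=\langle a_i,\cdot\rangle_\omega$ with $a_i\in qMq$, and put

$$H(\varphi)=\sum_i\|a_i\|_\omega^2=\sum_i\varphi_i(a_i).$$

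Set $H(0)=0$. For mass 1, $H$ is the success probability of the square-root ("pretty good") measurement. It is homogeneous, additive on finite direct sums, and equal to $D_h$ on commutative algebras.

The next inequality is essentially known; see [5], [9], [2]. We give a proof that covers positive maps and arbitrary algebras. The iteration in it is the usual one for symmetrizable operators [21].

LEMMA 1. *Let $\varphi$ have mass $m>0$ and let $T:N\to M$ be an observation. There is an observation $R:M\to N$, depending only on $T$ and $\omega=\sum_i\varphi_i$, such that*

$$H(\varphi)-H(\varphi T)\ge\frac1m\sum_i\|\varphi_i-\varphi_iTR\|^2.\tag{3}$$

PROOF. Let $\omega'=\omega T$ have support $q'$. For $a\ge0$, the functional $b\mapsto\langle a,Tb\rangle_\omega$ lies between $0$ and $\|a\|\omega'$. It therefore equals $\langle R_0a,\cdot\rangle_{\omega'}$ for a unique positive $R_0a\in q'Nq'$. By uniqueness, $R_0$ extends to a positive linear map with $R_01=q'$ and $\omega'R_0=\omega$. Since $\omega'$ is faithful on $q'Nq'$, the last identity shows that $R_0$ is normal. Hence

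$$Ra=R_0a+m^{-1}\omega(a)(1-q')$$

is an observation, and for self-adjoint $a,b$

$$\langle Ra,b\rangle_{\omega'}=\langle a,Tb\rangle_\omega.\tag{4}$$

By (4), $A=RT$ is symmetric for $\langle\cdot,\cdot\rangle_{\omega'}$. Fix a self-adjoint $b\in N$ and put $x_k=\|A^{2^k}b\|_{\omega'}$. The Cauchy–Schwarz inequality gives $x_k^2\le\|b\|_{\omega'}x_{k+1}$. The sequence is bounded by (2), because $A$ contracts the operator norm. This forces $x_0\le\|b\|_{\omega'}$, and so

$$\|Tb\|_\omega^2=\langle Ab,b\rangle_{\omega'}\le\|b\|_{\omega'}^2 .$$

By (4), $b_i=R_0a_i$ represents $\varphi_iT$, and

$$\|a_i-Tb_i\|_\omega^2=\|a_i\|_\omega^2-2\|b_i\|_{\omega'}^2+\|Tb_i\|_\omega^2\le\|a_i\|_\omega^2-\|b_i\|_{\omega'}^2 .$$

Again by (4), $\varphi_i-\varphi_iTR=\langle a_i-Tb_i,\cdot\rangle_\omega$. The norm of a hermitian functional can be computed on self-adjoint elements, so by (2) this functional has norm at most $\sqrt m\,\|a_i-Tb_i\|_\omega$. Summing over $i$ gives (3). ∎

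From now on $R$ denotes this map, which is *Petz's recovery map*. A sufficient $T$ preserves $H$, so by (3) $T$ is sufficient iff $\varphi TR=\varphi$ for this particular $R$. If $T$ is completely positive then so is $R$ ([1], [26]). For quantum channels, Definition 2 therefore gives the usual notion of sufficiency.

Apply Lemma 1 to an instrument, to the embedding $\mathbb C\to M$, and to the diagonal embedding $M\to M\oplus M$. This yields

$$H(\varphi)\ge\sum_jH(\varphi T_j),\qquad H(\varphi)\ge h(\varphi(1)),\qquad H(\varphi+\varphi')\le H(\varphi)+H(\varphi').\tag{5}$$

Every generator is the supremum of a sequence of linear functions, and the proof in [12] rests on linear minorants. We shall also use minorants that contain a multiple of $h$. For $t\ge0$ let

$$f_t(s)=\sup\{\ell(s):\ \ell\text{ linear},\ \ell+th\le f\text{ on }S_n\}.$$

If $\ell\le f$, then $(\ell-tm)+th\le f$. Hence $f_t$ is a generator, $f_0=f$, and

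$$f(s)-t\,m(s)\le f_t(s)\le f(s)-t\,h(s).\tag{6}$$

DEFINITION 3. A *scheme* $\Pi$ on $M$ is a finite rooted tree with the following data. Each vertex $v$ carries a weight $t_v\ge0$ and a von Neumann algebra $M_v$, and the root carries $M$. Each vertex $v$ that is not a leaf carries an instrument $(T_w:M_w\to M_v)$ indexed by its children $w$.

Let $T^v:M_v\to M$ be the composition of the maps along the path from the root to $v$, and put $\varphi^v=\varphi T^v$. Let $\tau_v$ be the sum of the weights on this path, both ends included, and put $\sigma_v=\tau_v-t_v$. The *value* of $\Pi$ is

$$W(\Pi,\varphi)=\sum_vt_vH(\varphi^v)+\sum_{l}f_{\tau_l}\big(\varphi^l(1)\big),\tag{7}$$

where $v$ runs over all vertices and $l$ over the leaves. The *noncommutative $f$-dissimilarity* is

$$Q_f(\varphi)=\sup_\Pi W(\Pi,\varphi)\in(-\infty,\infty].$$

With all weights zero, (7) is the $f$-dissimilarity of the outcome of a measurement. This is the idea behind the partition formula in Theorem 6 of [12] and behind the minimal extensions of [11]. Positive weights allow a scheme to collect multiples of $H$ before the measurement is completed. The price is that $f$ is replaced by $f_{\tau_l}$ at the end.

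THEOREM 1. *Let $f$ be a generator.*

(a) *If $M=L^\infty(X,\mu)$ and $\varphi_i$ is integration with respect to $P_i$, then $Q_f(\varphi)=D_f(P_1,\dots,P_n)$.*

(b) *$Q_f(\varphi)\ge Q_f(\varphi T)$ for every observation $T$.*

(c) *$Q_f$ is positively homogeneous and jointly convex, and $Q_f(\varphi\oplus\varphi')=Q_f(\varphi)+Q_f(\varphi')$.*

PROOF. (a) Given a scheme, put $k_v=T^v(1)$. Then $k_v$ is the sum of the $k_l$ over the leaves of the subtree at $v$. In particular

$$\sum_lk_l=1,\qquad \sum_vt_vk_v=\sum_l\tau_lk_l .\tag{8}$$

For self-adjoint $b$ we have $|T^vb|\le\|b\|k_v$. Define $\tilde Tb$ to be $T^vb/k_v$ on $\{k_v>0\}$ and $\theta(b)$ elsewhere, where $\theta$ is a fixed normal state of $M_v$. Then $\tilde T$ is an observation, and it carries the experiment with densities $k_vp$ to $\varphi^v$. Lemma 1 and the definition of $f_t$ give, respectively,

$$H(\varphi^v)\le\int k_vh(p)\,d\mu,\qquad f_{\tau_l}\Big(\int k_lp\,d\mu\Big)\le\int k_l\,[f(p)-\tau_lh(p)]\,d\mu .$$

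Substituting into (7) and using (8), we get $W(\Pi,\varphi)\le\int f(p)\,d\mu$.

Conversely, write $f=\sup_j\ell_j$ with $\ell_j$ linear. Partition $X$ into sets $A_1,\dots,A_k$ such that $\ell_j(p)=\max_{i\le k}\ell_i(p)$ on $A_j$. The scheme with zero weights and the single instrument $(z\mapsto z1_{A_j})_j$, $z\in\mathbb C$, has value

$$\sum_jf\big(P_1(A_j),\dots,P_n(A_j)\big)\ge\int\max_{j\le k}\ell_j(p)\,d\mu .$$

The right-hand side increases to (1) as $k\to\infty$.

(b) Given a scheme on $N$, place above its root a new root with algebra $M$, weight $0$ and instrument $\{T\}$. The value is unchanged.

(c) Homogeneity is clear from (7). Schemes on $M$ and $M'$ can be joined under a root of weight $0$ with the instrument $x\mapsto(x,0)$, $x'\mapsto(0,x')$. This proves $Q_f(\varphi\oplus\varphi')\ge Q_f(\varphi)+Q_f(\varphi')$.

Conversely, take a scheme on $M\oplus M'$ and compose the instrument at its root, if there is one, with the two projections. We obtain schemes on $M$ and $M'$ with the same tree and weights. At every vertex other than the root, $(\varphi\oplus\varphi')^v=\varphi^v+\varphi'^{\,v}$. Now $H$ is additive at the root and subadditive at the other vertices by (5), and each $f_t$ is subadditive. This gives the reverse inequality.

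Finally, (b) for the diagonal embedding gives $Q_f(\varphi+\varphi')\le Q_f(\varphi)+Q_f(\varphi')$. With homogeneity, this is joint convexity. ∎

## 3. Noncommutative f-dissimilarity and sufficiency

In this section the inequality of Theorem 1(b) is sharpened and its case of equality is determined. We first need some facts about the convexity of $f$.

Call a $\Delta$-valued random vector $U$ *admissible* if $Ef(U)<\infty$, and put

$$J(U)=Ef(U)-f(EU),\qquad \operatorname{Var}U=E|U-EU|^2=Eh(U)-h(EU).$$

For $t,x,r\ge0$ define

$$\eta_f(t)=\sup_{U\text{ admissible}}\,[\,t\operatorname{Var}U-J(U)\,],\qquad \Psi_f(x)=\sup_{t\ge0}\,[\,tx-\eta_f(t)\,],$$

$$\delta_f(r)=\inf\Big\{\frac{f(a)+f(b)}2-f\Big(\frac{a+b}2\Big):\ a,b\in\Delta_f,\ |a-b|\ge2r\Big\},$$

with $\inf\emptyset=\infty$. The functions $\Psi_f$ and $\delta_f$ are nondecreasing, with values in $[0,\infty]$.

Where $f$ is finite, put $g_t=f-th-f_t$. This function is homogeneous, and $0\le g_t(s)\le t\,m(s)$ by (6).

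LEMMA 2. *For $u\in\Delta_f$,*

$$g_t(u)=\sup\{t\operatorname{Var}U-J(U):\ U\text{ admissible},\ EU=u\}\le\eta_f(t).\tag{9}$$

*If $f$ is continuous and strictly convex, then for every $L<\infty$ the quotient $g_t/t$ tends to $0$ as $t\downarrow0$, uniformly on $\{u\in\Delta:f(u)\le L\}$.*

PROOF. Let $F(u)$ be the infimum of $E[f(U)-th(U)]$ over all $\Delta$-valued $U$ with mean $u$. Then $F$ is bounded below, and it is convex because laws can be mixed. It is lower semicontinuous, since the laws on $\Delta$ form a weakly compact set on which the integral of $f-th$ is lower semicontinuous. So $F$ is the supremum of its affine minorants. An affine function lies below $F$ iff it lies below $f-th$, and affine functions on $\Delta$ are restrictions of linear ones. Hence $F=f_t$ on $\Delta$, which is (9).

Suppose the second assertion fails. By (9) there are $\gamma>0$, $t_k\to0$ and admissible $U_k$ with means $u_k$ such that

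$$f(u_k)\le L,\qquad t_k\operatorname{Var}U_k-J(U_k)\ge\gamma t_k .$$

Since $J\ge0$ and $\operatorname{Var}\le1$, we have $\operatorname{Var}U_k\ge\gamma$ and $J(U_k)\le t_k$. Along a subsequence, $U_k$ converges in law to some $U$ with mean $u$ and $\operatorname{Var}U\ge\gamma$. By continuity $f(u_k)\to f(u)\le L$, so that

$$Ef(U)\le\liminf Ef(U_k)=f(u).$$

Thus $U\in\Delta_f$ almost surely, and $U\ne u$ with positive probability. Jensen's inequality and strict convexity now give the contradiction

$$f(u)\le Ef\Big(\frac{U+u}2\Big)<\frac{Ef(U)+f(u)}2\le f(u).\qquad∎$$

The next lemma uses the familiar quadratic growth of moduli of convexity (see [29]).

LEMMA 3. *For every generator and every $r\ge0$,*

$$\Psi_f(r^2)\le\delta_f(r)\le\Psi_f(10r^2).$$

PROOF. Let $U$ be uniform on $\{a,b\}\subset\Delta_f$, where $|a-b|\ge2r$. Then $\operatorname{Var}U\ge r^2$, so $J(U)\ge tr^2-\eta_f(t)$ for all $t\ge0$. This is the first inequality.

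For the second, we may take $r>0$. Let $\beta$ be finite with $0\le\beta\le\delta_f(r)$. Suppose $a,b\in\Delta_f$ and $|a-b|\ge2kr$ for an integer $k\ge1$. Divide $[a,b]$ into $2k$ equal parts by points $z_{-k},\dots,z_k$. Then

$$f(a)+f(b)-2f(z_0)=\sum_{|j|<k}(k-|j|)\,[f(z_{j+1})-2f(z_j)+f(z_{j-1})]\ge2k^2\beta .$$

Consequently $\delta_f(x)\ge\lfloor x/r\rfloor^2\beta\ge\frac\beta3\,(x^2/r^2-1)$ for all $x\ge0$.

For admissible $U$ with mean $u$,

$$f(u)\le Ef\Big(\frac{U+u}2\Big)\le\frac{Ef(U)+f(u)}2-E\,\delta_f\Big(\frac{|U-u|}2\Big),$$

and therefore

$$J(U)\ge\frac{\beta}{6r^2}\operatorname{Var}U-\frac{2\beta}3 .$$

This says that $\eta_f\big(\beta/(6r^2)\big)\le2\beta/3$. Hence $\Psi_f(10r^2)\ge10\beta/6-2\beta/3=\beta$. ∎

THEOREM 2. *Let $f$ be a generator, $\varphi$ an experiment of mass $m>0$ on a von Neumann algebra $M$, and $T:N\to M$ an observation with Petz map $R$. Put*

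$$G=H(\varphi)-H(\varphi T),\qquad d=\frac1m\Big(\sum_i\|\varphi_i-\varphi_iTR\|^2\Big)^{1/2}.$$

*Then*

$$Q_f(\varphi)\ \ge\ Q_f(\varphi T)+m\,\Psi_f(G/m)\ \ge\ Q_f(\varphi T)+m\,\delta_f\big(d/\sqrt{10}\big).\tag{10}$$

*If $f$ is continuous and strictly convex and $Q_f(\varphi T)<\infty$, then $Q_f(\varphi)=Q_f(\varphi T)$ iff $T$ is sufficient for $\varphi$.*

PROOF. By Lemma 1, $G/m\ge d^2$. So the second inequality in (10) follows from Lemma 3.

Put $\chi=\varphi T$. If $Q_f(\chi)=\infty$, the first inequality follows from Theorem 1(b). Assume then that $Q_f(\chi)<\infty$. Take a scheme $\Pi$ on $N$ and write $c_l=\chi^l(1)$. We have

$$\sum_lm(c_l)=m,\qquad\sum_lf(c_l)\le Q_f(\chi),\tag{11}$$

where the inequality is obtained by setting all weights of $\Pi$ equal to zero. In particular, all terms below are finite.

Fix $t>0$. We build a scheme $\Pi'$ on $M$ in which the first $t$ units of weight on every path are collected before $T$ is applied. Place above the root of $\Pi$ a new root with algebra $M$, weight $t$ and instrument $\{T\}$. Give each old vertex the new weight

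$$t'_v=\max(\tau_v,t)-\max(\sigma_v,t)\ge0 .$$

Here and below, $\sigma_v$ and $\tau_v$ refer to $\Pi$. In $\Pi'$ the total weight of the path to a leaf $l$ is $\max(\tau_l,t)$. Therefore

$$W(\Pi',\varphi)-W(\Pi,\chi)=tH(\varphi)-\sum_v(t_v-t'_v)H(\chi^v)+\sum_{l:\,\tau_l<t}[f_t(c_l)-f_{\tau_l}(c_l)].\tag{12}$$

Note that $t_v-t'_v=\min(\tau_v,t)-\min(\sigma_v,t)$ is the length of $[\sigma_v,\tau_v)\cap[0,t)$.

Along the path to a leaf $l$, the intervals $[\sigma_v,\tau_v)$ partition $[0,\tau_l)$. Hence, for each $y\ge0$, the set

$$\{v:\sigma_v\le y<\tau_v\}\ \cup\ \{\text{leaves } l:\tau_l\le y\}$$

meets every path from the root to a leaf exactly once. The maps $T^v$ indexed by this set thus form an instrument on $N$. The first two inequalities of (5) give

$$\sum_{v:\,\sigma_v\le y<\tau_v}H(\chi^v)+\sum_{l:\,\tau_l\le y}h(c_l)\le H(\chi).$$

Integrating over $0\le y<t$, we find

$$\sum_v(t_v-t'_v)H(\chi^v)+\sum_{l:\,\tau_l<t}(t-\tau_l)h(c_l)\le tH(\chi).$$

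So the right-hand side of (12) is at least

$$tG+\sum_{l:\,\tau_l<t}\big[(f_t+th)(c_l)-(f_{\tau_l}+\tau_lh)(c_l)\big].$$

Here $f_t+th=f-g_t$, and $f_{\tau_l}+\tau_lh\le f$ by (6). Since $g_t\ge0$, we conclude that

$$Q_f(\varphi)\ge W(\Pi,\chi)+tG-\sum_lg_t(c_l).\tag{13}$$

By (9) and (11), the last sum is at most $m\,\eta_f(t)$. Taking the supremum over $\Pi$ gives

$$Q_f(\varphi)\ge Q_f(\chi)+tG-m\,\eta_f(t).$$

This also holds for $t=0$, by Theorem 1(b). The supremum over $t$ proves (10).

We turn to the case of equality. If $T$ is sufficient, then $Q_f(\varphi)\ge Q_f(\varphi T)\ge Q_f(\varphi TR)=Q_f(\varphi)$.

Suppose $T$ is not sufficient, so that $G>0$ by Lemma 1. Subtracting a linear function $\ell$ from $f$ leaves $g_t$ unchanged and lowers both $Q_f(\varphi)$ and $Q_f(\chi)$ by $\ell(\varphi(1))$. We may therefore assume $f\ge0$. Choose $L>0$ with $Q_f(\chi)/L\le G/3$. By Lemma 2, choose $t>0$ so that

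$$g_t(u)\le \frac{tG}{3m}\qquad\text{whenever }u\in\Delta,\ f(u)\le L .$$

These choices do not depend on $\Pi$.

The leaves with $f(c_l)\le L\,m(c_l)$ contribute at most $tG/3$ to the sum in (13). By (11), the remaining leaves have total mass at most $G/3$. Since $g_t(c_l)\le t\,m(c_l)$, they also contribute at most $tG/3$. Taking the supremum over $\Pi$ in (13), we obtain

$$Q_f(\varphi)\ge Q_f(\chi)+tG/3>Q_f(\chi).\qquad∎$$

*Remark 1.* Let $\mu=P_1+\cdots+P_n$, and let $T$ be the inclusion of $L^\infty(X,\tilde{\mathcal X},\mu)$ in $L^\infty(X,\mathcal X,\mu)$. Then $R$ is the conditional expectation, and $T$ is sufficient iff the σ-algebra $\tilde{\mathcal X}$ is. So Theorems 1 and 2 contain Theorem 1 of [12]. Statistics and Markov kernels also induce observations, and (10) applies to them as well.

COROLLARY 1. *Let $e_1,\dots,e_n$ be the unit vectors, and let $f$ be finite. Then*

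$$f(\varphi(1))\le Q_f(\varphi)\le\sum_i\varphi_i(1)f(e_i),$$

*so the finiteness assumption of Theorem 2 holds automatically. Suppose also that $f$ is continuous and strictly convex and that the $\varphi_i$ are states. Then the lower bound is attained iff the states coincide, and the upper bound iff their supports are pairwise orthogonal.*

PROOF. For the lower bound use the embedding $\mathbb C\to M$. For states, it is sufficient iff they coincide.

For the upper bound write $\varphi_i=\varphi_i(1)\theta_i$ with normal states $\theta_i$. Consider the experiment on $\mathbb C^n$ whose $i$th member has mass $\varphi_i(1)$ at the point $i$. The observation $x\mapsto(\theta_1(x),\dots,\theta_n(x))$ carries it to $\varphi$. For states, this observation is sufficient iff there are $A_j\ge0$ in $M$ with $\sum_jA_j=1$ and $\varphi_i(A_i)=1$ for all $i$. That is equivalent to orthogonality of the supports. Now apply Theorems 1 and 2. ∎

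Next we show that the first bound in (10) loses nothing in the passage from measures to states.

THEOREM 3. *Let $f$ be a generator and $\Xi:[0,\infty)\to[0,\infty]$. Consider all classical experiments $\varphi$ of mass 1, with arbitrary prior probabilities $\varphi_i(1)$, and all restrictions $T$ to sub-σ-algebras.*

(a) *If $\Xi$ is lower semicontinuous and always $D_f(\varphi)\ge D_f(\varphi T)+\Xi(G)$, then $\Xi\le\Psi_f$.*

(b) *If $\Xi$ is nondecreasing and always $D_f(\varphi)\ge D_f(\varphi T)+\Xi(d)$, then $\Xi\le\delta_f$. Two-point sample spaces suffice for this conclusion.*

(c) *If $f$ is not strictly convex, then $D_f(\varphi)=D_f(\varphi T)<\infty$ for some $\varphi$ and some $T$ that is not sufficient.*

PROOF. (a) Regard an admissible $U$ as the vector of densities of an experiment on its own probability space, and restrict to the trivial σ-algebra. The mass is 1, the decrease of $D_f$ is $J(U)$, and $G=\operatorname{Var}U$. Taking weighted disjoint unions of such examples, we get $\Xi\le\Gamma$, where

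$$\Gamma(x)=\inf\Big\{\sum_j\lambda_jJ(U_j):\ \sum_j\lambda_j\operatorname{Var}U_j=x\Big\}$$

and the infimum is over finite convex combinations. The function $\Gamma$ is convex and nonnegative, with $\Gamma(0)=0$. Its Legendre transform is $\eta_f(t)$ for $t\ge0$ and $0$ for $t<0$. By the biconjugation theorem, its largest lower semicontinuous minorant on $[0,\infty)$ is $\Psi_f$.

(b) Take $U$ uniform on $\{a,b\}\subset\Delta_f$. Then $\|\varphi_i-\varphi_iTR\|=|a_i-b_i|/2$, so $d=|a-b|/2$. The decrease of $D_f$ is $\frac12(f(a)+f(b))-f(\frac12(a+b))$. Now take the infimum over $|a-b|\ge2r$.

(c) In the same example choose $a\neq b$ such that $f$ is affine on $[a,b]$. The decrease is zero, while $G>0$. ∎

*Remark 2.* The two-point examples can be made to consist of probability measures. Add a third point with mass vector $(1,\dots,1)-\frac12(a+b)$, and merge only the first two points. Neither the decrease of $D_f$ nor the norms $\|\varphi_i-\varphi_iTR\|$ change.

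*Remark 3.* Let $f(u)=|u-u_0|^p$ on $\Delta$, where $p\ge2$ and $u_0$ is the barycenter. Clarkson's inequality gives $\delta_f(r)\ge r^p$, and pairs symmetric about $u_0$ give equality for small $r$. For mass 1, the decrease of $Q_f$ is thus at least $10^{-p/2}d^{\,p}$, for every $n$ and every algebra. By Theorem 3(b), the exponent cannot be lowered.

## 4. Characterization of the noncommutative f-dissimilarity

This section describes $Q_f$ without reference to schemes, evaluates it in two cases, and shows that additivity in $f$ cannot be had for $n\ge3$.

LEMMA 4. *Let $V_t$, $t\ge0$, be functionals on experiments with values in $(-\infty,\infty]$. Suppose that for all $t,t'\ge0$, all $\varphi$ and all instruments $(T_j)$,*

$$V_t(\varphi)\ge V_{t+t'}(\varphi)+t'H(\varphi),\qquad V_t(\varphi)\ge\sum_jV_t(\varphi T_j),\qquad V_t(\varphi)\ge f_t(\varphi(1)).\tag{14}$$

*Then $Q_f\le V_0$.*

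PROOF. At each vertex of a scheme,

$$V_{\sigma_v}(\varphi^v)\ge t_vH(\varphi^v)+V_{\tau_v}(\varphi^v).$$

If $v$ is a leaf, the last term is at least $f_{\tau_v}(\varphi^v(1))$. Otherwise it is at least $\sum_wV_{\sigma_w}(\varphi^w)$, summed over the children of $v$. Induction from the leaves to the root gives $V_0(\varphi)\ge W(\Pi,\varphi)$. ∎

THEOREM 4. *Consider the rules which assign to every generator $f$ a functional $E_f$ on experiments, with values in $(-\infty,\infty]$, such that*

(a) *$E_f$ extends (1), does not increase under observations, and is additive on finite direct sums;*

(b) *if $f,f'$ are generators, $t\ge0$ and $f\ge f'+th$, then $E_f\ge E_{f'}+tH$.*

*Then $f\mapsto Q_f$ is such a rule, and $Q_f\le E_f$ for every such rule.*

PROOF. By Theorem 1, $Q_f$ satisfies (a). If $f\ge f'+th$, then $f_{t+\tau}\ge f'_\tau$ for all $\tau\ge0$. So a scheme whose root weight is raised by $t$ has an $f$-value at least $tH(\varphi)$ above its original $f'$-value. This gives (b).

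Now let $E$ be any such rule and put $V_t=E_{f_t}$. The second and third conditions in (14) follow from (a). If $\ell+(t+t')h\le f$, then every linear minorant of $\ell+t'h$ lies below $f_t$. Since $\ell+t'h$ is a generator, it lies below $f_t$ itself. Thus $f_t\ge f_{t+t'}+t'h$, and (b) gives the first condition in (14). Lemma 4 completes the proof. ∎

Two of the examples in [12] are the probabilities of correct decision of the nearest neighbor rule (asymptotically) and of the Bayes rule. For experiments of mass 1 they correspond to the generators $h$ and $\max_is_i$. Here $Q_f$ turns out to be the familiar quantum quantity in each case. Let

$$B(\varphi)=\sup\Big\{\sum_i\varphi_i(A_i):\ A_i\ge0,\ \sum_iA_i=1\Big\}.$$

COROLLARY 2. *$Q_h=H$ and $Q_{\max}=B$.*

PROOF. Theorem 4(b) with $f'=0$ gives $Q_h\ge H$. Schemes with zero weights give $Q_{\max}\ge B$.

For the converse, let $(f,F)$ be $(h,H)$ or $(\max,B)$. The elements $a_i$ defining $H$ are positive and their sum is a projection, so $H(\varphi)\le F(\varphi)\le m(\varphi)$. Put

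$$V_t(\varphi)=(1-t)F(\varphi)\quad(t\le1),\qquad V_t(\varphi)=(1-t)\,m(\varphi)\quad(t\ge1).$$

The first condition in (14) follows from these bounds on $F$. The second holds because $F(\varphi)\ge\sum_jF(\varphi T_j)$ and instruments preserve total mass.

It remains to check the third. Let $c=\varphi(1)$. For $t\ge1$, subadditivity and (6) give $f_t(c)\le\sum_ic_if_t(e_i)\le(1-t)m(c)$. For $t\le1$ it suffices to show $f_t(c)\le(1-t)f(c)$, since $f(c)\le F(\varphi)$. For $f=h$ this is (6). For $f=\max$, write $c=\sum_k\lambda_k1_{I_k}$ with nonempty $I_k\subset\{1,\dots,n\}$, $\lambda_k\ge0$ and $\sum_k\lambda_k=\max_ic_i$. Since $f(1_I)=h(1_I)=1$, subadditivity and (6) give the claim. Now apply Lemma 4. ∎

THEOREM 5. *Let $n\ge3$. There is no family of functionals $E_f$, indexed by the finite piecewise linear generators and defined for $n$-tuples of states on finite-dimensional algebras, which extends (1), does not increase under completely positive observations, and satisfies $E_{f+f'}=E_f+E_{f'}$.*

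PROOF. We use generators that depend only on $s_1,s_2,s_3$. For $n>3$, the third state is repeated in every experiment below. The identity

$$\max(s_1,s_2,s_3)+\big(-\min(s_1,s_2,s_3)\big)=\sum_{1\le i<j\le3}\tfrac12|s_i-s_j|\tag{15}$$

expresses the classical fact that a regular hexagon is both a sum of two triangles and a sum of three segments. All five terms are generators.

Let $\pi_1,\pi_2,\pi_3$ be the projections in $\mathbb C^2$ onto three real lines at mutual angles of $60^\circ$. Then $\sum_i\pi_i=\frac32I$ and $\|\pi_i-\pi_j\|_1=\sqrt3$ for $i\ne j$. Consider the density matrices

$$\rho_i=\frac12\cdot\frac I2+\frac12\,\pi_i=\frac12\sum_{j\ne i}(I-\pi_j).$$

By the first expression, $\rho$ is prepared by a channel from the distributions uniform on $\{0,i\}\subset\{0,1,2,3\}$. Hence $E_{-\min}(\rho)\le-\frac12$.

By the second expression, $\rho$ is prepared by a channel from the distributions uniform on $\{1,2,3\}\setminus\{i\}$. Hence $E_{\max}(\rho)\le\frac32$.

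On the other hand, measuring in the eigenbasis of $\rho_i-\rho_j$ gives

$$E_{|s_i-s_j|/2}(\rho)\ge\tfrac12\|\rho_i-\rho_j\|_1=\sqrt3/4 .$$

Additivity and (15) would then imply $1\ge3\sqrt3/4$, which is false. ∎
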